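# A short proof of the Csörgő–Totik theorem on the empirical characteristic function

Claude

*Autonomous unpublished manuscript*

### Introduction, results, and discussion

Consider independent random vectors $X_1,X_2,\dots$ in $\mathbf R^d$, $d\ge1$, with a common distribution, and write

$$C(t)=Ee^{i\langle t,X_1\rangle},\qquad C_n(t)=\frac1n\sum_{j=1}^n e^{i\langle t,X_j\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

For fixed $T$, the error $\Delta_n(T)$ tends to zero almost surely. The problem is to decide how quickly $T=T_n$ may grow without destroying this convergence.

Feuerverger and Mureika [5] allowed $T_n=o((n/\log n)^{1/2})$ when $d=1$ and the singular part of $C$ vanishes at infinity. Csörgő [2] allowed $T_n=o((n/\log\log n)^{1/(2d)})$ for every distribution. Csörgő and Totik [4] then showed that $T_n=e^{o(n)}$ is always admissible, and that nothing faster is admissible if $C$ vanishes at infinity along a coordinate axis. This note gives a short proof of both statements, the second under a weaker hypothesis.

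**Theorem 1.** *Whatever the distribution of $X_1$, the condition $(\log T_n)/n\to0$ implies that $\Delta_n(T_n)\to0$ almost surely.*

**Theorem 2.** *Suppose that $L=\limsup_{s\to\infty}|C(su)|<1$ for some unit vector $u\in\mathbf R^d$. Then for every $\gamma>0$ there is an $\varepsilon>0$ such that*

$$P\{\Delta_n(e^{\gamma n})\ge\varepsilon\}\ge\varepsilon,\qquad n=1,2,\dots. \tag{1}$$

*In particular, if $\limsup_{n\to\infty}(\log T_n)/n>0$, then $\limsup_{n\to\infty}P\{\Delta_n(T_n)\ge\varepsilon\}>0$ for some $\varepsilon>0$.*

Theorem 1 is Theorem 1 of [4]. Theorem 2 of [4], together with its sharper form for subsequences, is the case of Theorem 2 in which $u$ is a coordinate vector and $L=0$.

For $0<L<1$, inconsistency is stated in [4] under the further condition $\limsup(\log T_n)/n>\log(2\pi/\arccos L)$. Its authors ask whether growth beyond $e^{o(n)}$ can be admissible when $L>0$ and the distribution is not purely discrete. Theorem 2 says that it cannot if $L<1$. We claim nothing for $L=1$, a case which includes the purely discrete distributions, for which every sequence $T_n$ is admissible [2, 5].

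The difficulty lies in Theorem 2. Dirichlet's box principle, which Csörgő and Totik brought to this problem, gives a frequency $t$ at which $e^{itX_1},\dots,e^{itX_n}$ are all close to $1$. This frequency may be as large as $q^n$ for a fixed integer $q$, while we need one below $e^{\gamma n}$ with $\gamma$ arbitrarily small. In [4] the gap is closed by attaching a critical base to each sequence of sample sizes. The base is shown to be bounded and to be unaffected by bounded changes of the sizes. Two decompositions of the sample show that doubling the sizes replaces the base by its square root, and this is then iterated.

Our proof applies the box principle only to the first $m\approx\delta n$ observations, with $\delta$ small. The resulting frequency is small enough, and these $m$ observations produce an error of order $\delta$ there. The other observations are independent of the frequency, so their contribution has mean zero. Thus one expectation replaces the critical base, its three properties and the iteration. The principle involved is the familiar one that adding an independent centred summand cannot decrease an expected norm (see [7], Chapter 2).

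When $L=0$, inconsistency can also be deduced by applying Welch's inequality [11] or Alon's rank theorem [1] to the matrix $(C_n((j-k)K))_{j,k}$ with $K$ large. That route transfers the work to those results, whose proofs raise the entries to high powers and count monomials. Nothing of this kind is needed below. Later work on the subject includes Csörgő's paper on rates [3] and Ushakov's monograph [9]. Sriperumbudur and Szabó [8] give finite-sample upper bounds under a second moment condition and refer to [4] for optimality. We have not met the present proof of Theorem 2 elsewhere, although we have not been able to consult [3] or [9].

For Theorem 1 we claim no new idea. We keep the scheme of [4], a grid and an exponential inequality, but replace the truncation by a single bounded majorant, as in the usual bracketing proof of the Glivenko–Cantelli theorem ([10], Section 2.4). The exponential inequality we use is Hoeffding's ([6], Theorem 2): *if $S$ is a sum of at most $n$ independent centred random variables, each confined to an interval of length $2$, then*

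$$P\{|S|\ge nx\}\le2e^{-nx^2/2},\qquad x>0. \tag{2}$$

The proof of Theorem 2 quotes no result at all.

### Proofs

**Theorem 1.** Fix $\varepsilon>0$. By dominated convergence there is an $h>0$ for which $g(x)=\min(2,h|x|)$ satisfies $Eg(X_1)\le\varepsilon$. Let $G_n$ be the set of points of the lattice $(h/\sqrt d)\mathbf Z^d$ in the ball $|t|\le T_n$. It has at most $(1+2\sqrt d\,T_n/h)^d=e^{o(n)}$ elements.

If $|t|\le T_n$, rounding its coordinates towards zero gives an $s\in G_n$ with $|t-s|\le h$, and then $|e^{i\langle t,x\rangle}-e^{i\langle s,x\rangle}|\le g(x)$ for all $x$. Hence

$$\Delta_n(T_n)\le\max_{s\in G_n}|C_n(s)-C(s)|+\frac1n\sum_{j=1}^n g(X_j)+Eg(X_1).$$

By (2), applied to real and imaginary parts with $x=\varepsilon/\sqrt2$, the maximum exceeds $\varepsilon$ with probability at most $4e^{o(n)}e^{-n\varepsilon^2/4}$, which is summable. The Borel–Cantelli lemma and the strong law of large numbers therefore give $\limsup\Delta_n(T_n)\le3\varepsilon$ almost surely. Now let $\varepsilon\to0$ along a sequence. ∎

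**Theorem 2.** Replacing $X_j$ by $\langle u,X_j\rangle$ does not increase $\Delta_n(T)$, so we may take $d=1$. As $L<1$, there are an integer $q\ge2$ and numbers $K,\eta>0$ such that

$$|C(t)|\le\cos\frac{2\pi}q-\eta\qquad\text{for }t\ge K. \tag{3}$$

(If $L=0$, take $q=6$, $\eta=1/4$ and any large $K$.) Fix $\delta$ with $0<\delta<\min(1,\gamma/\log q)$, put $m=\lceil\delta n\rceil\le n$, and let $n$ be so large that $Kq^m\le e^{\gamma n}$.

Cut the unit circle into $q$ equal half-open arcs, and thereby the $m$-dimensional torus into $q^m$ boxes. Among the points $(e^{ikKX_1},\dots,e^{ikKX_m})$, $k=0,1,\dots,q^m$, two lie in the same box. Subtracting their indices, we find a $\tau\in\{K,2K,\dots,q^mK\}$ such that

$$\cos\tau X_j\ge\cos\frac{2\pi}q,\qquad j=1,\dots,m. \tag{4}$$

Take the least such $\tau$, so that it is a measurable function of $X_1,\dots,X_m$, and set $Y_j=\cos\tau X_j-\operatorname{Re}C(\tau)$. By (3) and (4), $Y_j\ge\eta$ for $j\le m$. Therefore

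$$\Delta_n(e^{\gamma n})\ge\operatorname{Re}\bigl(C_n(\tau)-C(\tau)\bigr)\ge\eta\delta+\frac1n\sum_{j=m+1}^nY_j. \tag{5}$$

For $j>m$ the variable $X_j$ is independent of $\tau$, so $EY_j=0$. Taking expectations in (5) and using $\Delta_n\le2$, we obtain

$$\eta\delta\le E\Delta_n(e^{\gamma n})\le\varepsilon+2P\{\Delta_n(e^{\gamma n})\ge\varepsilon\}.$$

With $\varepsilon=\eta\delta/3$, this is (1) for all large $n$.

The finitely many remaining $n$ are covered by decreasing $\varepsilon$. Indeed, $e^{iX_1}$ is not almost surely constant, since otherwise $|C(k)|=1$ for every integer $k$. So $C_n(1)$ has positive variance, and $P\{\Delta_n(e^{\gamma n})>0\}>0$ for every $n$.

The last assertion of the theorem follows on choosing $\gamma>0$ such that $T_n\ge e^{\gamma n}$ infinitely often. ∎

Both proofs are now complete. We record two by-products of (5).

**Remark 1.** Under the hypothesis of Theorem 2, consistency fails with probability one. Conditionally on $\tau$, inequality (2) applies to the sum in (5), so the last term of (5) has modulus at least $\eta\delta/2$ with probability at most $2e^{-n\eta^2\delta^2/8}$. By the Borel–Cantelli lemma, almost surely

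$$\Delta_n(e^{\gamma n})\ge\operatorname{Re}\bigl(C_n(\tau)-C(\tau)\bigr)\ge\eta\delta/2\qquad\text{for all large }n. \tag{6}$$

**Remark 2.** The auxiliary Proposition of [4] also follows, in this form: *for $d=1$, any distribution and any $\gamma>0$, there is an $M>0$ such that for each $K>0$, almost surely $\sup_{K\le t\le e^{\gamma n}}|C_n(t)|\ge M$ for all large $n$.* If $L>0$, take $M=L/2$ and apply the strong law at a fixed $t\ge K$ with $|C(t)|>M$. If $L=0$, take $q=6$, $\eta=1/4$, $\delta$ as above and $M=\eta\delta/4$. Then enlarge $K$ until $|C|\le M$ on $[K,\infty)$, and use (6).
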